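# THE PRICE OF LATENT NODES IN LEARNING BOLLOBÁS-RIORDAN GRAPHS FROM GAUSSIAN DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cirillo, Matta and Sayed showed that the probed part of a Bollobás-Riordan graph can be learned from a partially observed autoregression with Laplacian weights. We determine how many samples this takes, including the constant. We assume Gaussian inputs, a zero initial state, known model parameters and node arrival times, and a random latent set with about $N^\gamma$ of the $N$ nodes that leaves a positive fraction probed. Exact recovery then has a sharp threshold at $c_\star(\gamma)(1-\rho^2)\Gamma^{-2}N\log N$ samples, where $\rho$ is the spectral radius, $\Gamma$ is their random gap, and $c_\star(\gamma)=\max\{\frac23(1+\sqrt{1+\gamma})^2,(1+\sqrt{2\gamma})^2\}$. Below the threshold every estimator fails with high probability. Above it, a polynomial-time minimum-cost flow estimator succeeds. In particular, hiding any fixed fraction of the nodes, whether 1% or 99%, multiplies the threshold by the same factor, about $2.19$.

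*Index Terms*— Graph learning, partial observability, Bollobás-Riordan graph, sample complexity, sharp threshold.

## 1. INTRODUCTION AND MOTIVATION

Consider $N$ nodes whose outputs obey the vector autoregression

$$y_i=Ay_{i-1}+x_i,\qquad i=1,\dots,T,\qquad y_0=0. \tag{1}$$

The inputs $x_{k,i}$ are independent standard Gaussians. The matrix $A$ is independent of them and is the Laplacian combination matrix of a Bollobás-Riordan (BR) graph with adjacency matrix $G$. Each node is latent with probability $q=q_N$, independently of everything else, where

$$1+Nq=N^{\gamma+o(1)},\qquad \gamma\in[0,1],\qquad \limsup_{N\to\infty} q<1. \tag{2}$$

The other nodes form the probed set $\mathcal S$. The learner knows the model parameters and sees the labels (arrival times) and outputs of the probed nodes. It must recover $G_{\mathcal S}$ exactly. Full observability has $\gamma=0$. Probing a fraction $\xi\in(0,1)$ of the nodes, as in [1], has $\gamma=1$.

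The main theorem of [1] says that latent nodes do not prevent recovery when the covariances are known exactly. We ask what they cost when the number of samples is finite. We prove that the cost is governed by

$$c_\star(\gamma)=\max\Big\{\tfrac23\big(1+\sqrt{1+\gamma}\big)^2,\ \big(1+\sqrt{2\gamma}\big)^2\Big\}. \tag{3}$$

The dependence on $\gamma$ comes from the two modeling choices of [1]. In a BR graph, each node creates a known number of edges. Under the Laplacian policy, each self-weight encodes a degree. An edge is therefore subject to two checks, one at its younger endpoint and one at its older endpoint. Latent neighbors allow errors to pass these checks. The first term in (3) describes errors that pass the first check, and the second describes errors that pass both.

### 1.1. Related Work

Consistency and sample-size upper bounds under partial observability were obtained for Erdős-Rényi graphs in [3]. For BR graphs, the closest work is the journal sequel [2] to [1]. It shows that $\omega_NN\log N$ samples suffice whenever $\omega_N\to\infty$. We show that this condition is also necessary in our setting, and we locate the transition within the scale $N\log N$.

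Order-of-magnitude lower bounds are known for fully observed linear dynamics [4] and for autoregressions with randomly missing entries [5]. We are not aware of an earlier converse for the present model. For a few entries of $A$ we use the estimator of Chen, Wang and Shen [6].

The endpoint $c_\star(1)=(1+\sqrt2)^2$ has the form of the support recovery threshold for a sparse Gaussian mean [7]. Union bounds over alternating cycles are standard for planted matchings and cycles with independent weights [8–10]. Our converse uses edge switchings, a classical random graph tool [11]. Unlike those planted models, ours has dependent observations, hubs, noisy degrees, and an unobserved part of the graph.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle B,X\rangle=\operatorname{tr}(B^\top X)$. The notation $\widetilde O$ hides fixed powers of $\log N$. "With high probability" is abbreviated w.h.p.

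## 2. BOLLOBÁS-RIORDAN MODEL

Fix an integer $\eta\ge1$. In the BR construction [12], nodes $n=1,\dots,N$ arrive in order and each performs $\eta$ steps. At its step $s$, node $n$ creates an edge $n\to\ell$, with $\ell\le n$, with probability

$$\frac{\text{current degree of }\ell+\mathbb I(\ell=n)}{2\eta(n-1)+2s-1}.$$

Loops count twice in the degree. We call $n$ the *source* of the edge, $\ell$ its *target*, and the list $h$ of all choices the *history*.

Let $D_\ell(n)$ be the degree of $\ell$ after node $n$ has finished, and put $D_\ell=D_\ell(N)$. Multiplying the step probabilities gives the familiar urn formula

$$\mathbb P[h]=C(h)\prod_{\ell=1}^N(D_\ell-1)!, \tag{4}$$

where $C(h)$ depends only on which steps create loops.

A step is *wasted* if it creates a loop or repeats an edge. Discarding wasted steps gives the simple graph, with adjacency matrix $G=[g_{k\ell}]$, degrees $d_\ell$ and Laplacian $L$. For fixed $0<\rho<1$ and $0<\lambda\le1$, the Laplacian policy is

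$$A=\rho I-aL,\qquad a=\rho\lambda/d_{\max}. \tag{5}$$

Thus $\|A\|=\rho$ and $a_{\ell\ell}=\rho-ad_\ell\in[0,\rho]$. The lower triangular part of $G$ has row sums at most $\eta$ and column sums at most $d_{\max}$, so

$$\|G\|\le2\sqrt{\eta\, d_{\max}}. \tag{6}$$

We use the known fact that $d_{\max}/\sqrt N$ converges to an almost surely positive and finite random variable $\delta$; see [13] and [1, Eq. (12)]. Convergence in probability is enough here. Hence $\sqrt N a\to\Gamma=\rho\lambda/\delta$.

**Lemma 1.** *W.h.p., the pair $(h,\mathcal S)$ has the following properties, in which case we call it typical.*

*(a) $D_\ell\le b_\ell:=\sqrt{N/\ell}\,\log^2N$ for every $\ell$.*

*(b) At most $\log^3N$ steps are wasted.*

*(c) At most $(1+Nq)\log N$ edges have a latent endpoint. Also, $|\mathcal S|\ge(1-q)N/2$ and $|\sum_{\ell\in\mathcal S}(d_\ell-2\eta)|\le\sqrt N\log^3N$.*

*(d) There is an induced matching of unrepeated edges, with sources in $(N/2,N]$ and targets in $(N/4,N/2]$, in which at least $N/\log^6N$ edges have both endpoints probed. If $\gamma>0$, at least $Nq/\log^6N$ of its edges have only the target latent, and at least that many have only the source latent.*

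*Proof.* Number all steps consecutively. Step $j>\eta\ell$ multiplies the expected rising factorial of order $p$ of the degree of $\ell$ by $1+p/(2j-1)$. Since $D_\ell(\ell)\le2\eta$,

$$\mathbb E D_\ell(n)^p\le(2\eta+p)^p(n/\ell)^{p/2}. \tag{7}$$

Markov's inequality with $p=\lceil\log N\rceil$ gives (a).

A step of node $n$ creates a loop with probability at most $1/n$. By (7), two given steps of $n$ both choose $\ell<n$ with probability $O(1/(n\ell))$. The expected number of wasted steps is therefore $O(\log^2N)$, which gives (b).

The expected number of edges with a latent endpoint is at most $2\eta Nq$. Given a history satisfying (a) and (b), the sum in (c) has mean $O(\log^3N)$ and variance $O(N\log^5N)$. The inequalities of Markov and Chebyshev give (c).

For large $N$, each step of a node $n>N/2$ chooses a target in $(N/4,N/2]$ with conditional probability at least $1/9$. So w.h.p. there are at least $N/20$ unrepeated edges of this kind. Their endpoints have degree at most $2\log^2N$, and a greedy choice gives an induced matching of size at least $N/\log^5N$. Its endpoints are latent independently, so binomial concentration gives (d). □

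## 3. MAIN RESULT

We first describe the estimator. Put

$$r=(1-\rho^2)^{-1},\qquad K=\lceil e^{\sqrt{\log N}}\rceil.$$

Nodes $\ell\le K$ are *old* and the others are *young*. Note that $K=N^{o(1)}$, while $K$ exceeds every fixed power of $\log N$. For $j\in\{0,1,3\}$, let

$$\widehat R_j=\frac1T\sum_{i=0}^{T-\max(j,1)}y_{i+j}y_i^\top.$$

Using probed nodes only, compute

$$\alpha_\ell=\frac{[\widehat R_1]_{\ell\ell}}{[\widehat R_0]_{\ell\ell}},\qquad \hat a=\frac{\sum_{\ell\in\mathcal S}(\rho-\alpha_\ell)}{2\eta|\mathcal S|},\qquad \hat c=\frac{\hat a^2rT}{\log N},\qquad v_{k\ell}=\frac{[\widehat R_1]_{k\ell}-\alpha_k[\widehat R_0]_{k\ell}}{\hat a r}.$$

The degree and edge statistics are

$$z_\ell=\frac{\rho-\alpha_\ell}{\hat a}\quad(\ell>K),\qquad z_{k\ell}=\begin{cases}(v_{k\ell}+v_{\ell k})/2,&K<\ell<k,\\ v_{\ell k},&\ell\le K<k.\end{cases}$$

Two old nodes $k>\ell$ are declared connected if $[\widehat R_1-\widehat R_3]_{k\ell}>\hat a/2$. The other entries of the estimate $\widehat G_{\mathcal S}$ are the variables $f_{k\ell}\in\{0,1\}$ in a minimizer of

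$$\begin{aligned}F={}&\hat c\sum_{K<\ell<k}(z_{k\ell}-f_{k\ell})^2+\frac12\sum_{\ell\le K<k}\big[\hat c(z_{k\ell}-f_{k\ell})^2-f_{k\ell}\big]\\&+\sum_{\ell>K}\Big[\frac{\hat c}2(z_\ell-t_\ell)^2-\gamma\sigma_\ell+\varphi_\ell(u_\ell)\Big].\end{aligned} \tag{8}$$

All indices range over $\mathcal S$, and

$$\varphi_\ell(u)=(1-\gamma)\max(u,0)+\frac{\log\ell}{\log N}\max(-u,0).$$

The auxiliary variables are integers with $\sigma_k\ge0$ and $0\le t_\ell\le N$. For young $k$ and $\ell$ they must satisfy

$$\sigma_k+\sum_{\ell<k}f_{k\ell}=\eta,\qquad t_\ell=\eta+u_\ell+\sum_{k>\ell}f_{k\ell}. \tag{9}$$

These are the two checks from Sec. 1. The *true point* of (9) has $f_{k\ell}=g_{k\ell}$ and $t_\ell=d_\ell$. There, $\sigma_k$ is the number of older latent neighbors of $k$ plus its wasted steps. Likewise, $u_\ell$ is the number of younger latent neighbors of $\ell$ minus its wasted steps.

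**Theorem 1.** *Consider model (1), (2), (5), with Gaussian inputs and fixed $\eta,\rho,\lambda$. Let $T/(N\log N)\to\tau\in(0,\infty)$, and put $c_\infty=\tau\Gamma^2/(1-\rho^2)$.*

*(i) The estimator $\widehat G_{\mathcal S}$ is computable with polynomially many arithmetic operations, and*

$$\mathbb P\big[\widehat G_{\mathcal S}\ne G_{\mathcal S},\ c_\infty>c_\star(\gamma)\big]\to0.$$

*(ii) Every estimator $\widetilde G_{\mathcal S}$ based on $\mathcal S$ and the probed outputs satisfies*

$$\mathbb P\big[\widetilde G_{\mathcal S}=G_{\mathcal S},\ c_\infty<c_\star(\gamma)\big]\to0.$$

**Corollary 1.** *In the same model, let $P_N^\star$ be the largest achievable probability of exact recovery. For all but countably many $\tau$, if $T/(N\log N)\to\tau$ then*

$$P_N^\star\to\mathbb P\big[\tau\Gamma^2>(1-\rho^2)c_\star(\gamma)\big].$$

*For an arbitrary sequence $T=T_N$, we have $P_N^\star\to1$ if and only if $T/(N\log N)\to\infty$.*

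Both parts of the theorem use the same reduction. Put $c_N=a^2rT/\log N$, so that $c_N\to c_\infty$. It suffices to consider typical pairs $(h,\mathcal S)$ with $c_N$ in a fixed compact subinterval of $(c_\star,\infty)$ for (i), or of $(0,c_\star)$ for (ii).

To prove that a conditional probability tends to one uniformly over such pairs, it suffices, by taking subsequences, to treat a deterministic sequence of them with $c_N\to c$. Along such a sequence, $a\asymp N^{-1/2}$.

We also use the Hanson-Wright inequality [14]. For a standard Gaussian vector $x$, a fixed matrix $M$, $\theta>0$, and a universal constant $C$,

$$\mathbb P\Big[|x^\top Mx-\operatorname{tr}M|>C\big(\|M\|_F\sqrt\theta+\|M\|\theta\big)\Big]\le2e^{-\theta}. \tag{10}$$

### 3.1. Achievability

Let $X=T^{-1}\sum_{i=1}^Tx_iy_{i-1}^\top$, so that $\widehat R_1=A\widehat R_0+X$.

**Lemma 2.** *There is an event $\mathcal F$, of conditional probability tending to one, on which all old pairs are classified correctly and $\hat c=c+o(1)$. On $\mathcal F$, uniformly in the indices, $X_{k\ell}=O(a)$, $[\widehat R_0]_{\ell\ell}\le r+o(1)$, $[\widehat R_0]_{k\ell}=o(1)$ for $k\neq\ell$, and*

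$$z_\ell=d_\ell-\frac{X_{\ell\ell}}{ar}+o(1),\qquad z_{k\ell}=g_{k\ell}+o(1)+\begin{cases}\dfrac{X_{k\ell}+X_{\ell k}}{2ar},&K<\ell<k,\\[2mm] \dfrac{X_{\ell k}}{ar},&\ell\le K<k.\end{cases} \tag{11}$$

*Proof.* Let $R=(I-A^2)^{-1}$. For unit vectors $u,v$, the quadratic form $u^\top\widehat R_jv$ in the inputs has mean $u^\top A^jRv+O(1/T)$. Its matrix has rank at most $T$ and norm $O(1/T)$. By (10), for $1\le\theta\le T$,

$$u^\top(\widehat R_j-A^jR)v=O\big(\sqrt{\theta/T}\big) \tag{12}$$

except with probability $2e^{-\theta}$. Take $\theta=3\log N$, which makes the error $O(a)$. Apply this to all pairs of directions among the coordinate vectors $e_k$ and the vectors $Ae_k$, $Ge_k$. In particular, $X_{k\ell}=O(a)$ uniformly w.h.p.

Put $r_\ell=(1-a_{\ell\ell}^2)^{-1}\in[1,r]$. Since $(A^2-a_{\ell\ell}^2I)e_\ell=a(A+a_{\ell\ell}I)Ge_\ell$, we have $\|Re_\ell-r_\ell e_\ell\|=O(a\sqrt{b_\ell})$. Together with (12), this gives

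$$[\widehat R_0]_{k\ell}=r_\ell\,\mathbb I(k=\ell)+O(a\sqrt{b_\ell}),\qquad [G\widehat R_0]_{k\ell}=r_\ell g_{k\ell}+O(a\sqrt{b_kb_\ell}). \tag{13}$$

The first error is $\widetilde O(N^{-1/4})$. The second is $o(1)$ unless both nodes are old. Now

$$[\widehat R_1]_{k\ell}=a_{kk}[\widehat R_0]_{k\ell}+a[G\widehat R_0]_{k\ell}+X_{k\ell}, \tag{14}$$

and taking $k=\ell$ yields

$$\rho-\alpha_\ell=ad_\ell-X_{\ell\ell}/r_\ell+O(a^2b_\ell). \tag{15}$$

Sum (15) over $\mathcal S$. The sum of the terms $X_{\ell\ell}/r_\ell$ is centered with variance $O(N/T)=o(1)$, and $\sum_\ell a^2b_\ell=\widetilde O(1)$. Lemma 1(c) then gives $\hat a/a=1+\widetilde O(N^{-1/2})$ w.h.p.

For young $\ell$ we have $b_\ell/\sqrt N=\widetilde O(K^{-1/2})$. Hence $ab_\ell$, $r-r_\ell$ and $d_\ell(\hat a/a-1)$ are all $o(1)$, and (15) gives the formula for $z_\ell$. Also $\alpha_k-a_{kk}=\widetilde O(a)$ for every $k$. So (13) and (14) give $v_{k\ell}=g_{k\ell}+X_{k\ell}/(ar)+o(1)$ for young $\ell\ne k$, which completes (11).

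Finally, $AR-A^3R=A$, as observed in [6]. Apply (12) with $\theta=3\log K$ to the at most $K^2$ old pairs. W.h.p. the error is $o(a)$ for all of them. □

*Proof of Theorem 1(i).*

**Step 1: reduction to cycles.** Build a flow network with a root $\mathsf o$ and two copies $k^+,k^-$ of each young probed node. Its arcs are:

- $k^+\to\ell^-$, carrying $f_{k\ell}$, for young $\ell<k$;
- $k^+\to\mathsf o$, one carrying $\sigma_k$ and one carrying $f_{k\ell}$ for each old $\ell$;
- $\mathsf o\to\ell^-$, carrying $u_\ell$;
- $\ell^-\to\mathsf o$, carrying $t_\ell-\eta$.

Then (9) is flow conservation, with supply $\eta$ at each $k^+$. The cost (8) is a sum of convex functions of single arc flows, each ranging over $O(N)$ integers. Splitting arcs into unit segments gives a linear minimum-cost flow problem of polynomial size, which is solvable in polynomial time [15].

Let $\phi$ be the true point and $\hat\phi$ a minimizer with different $f$. The integer circulation $\hat\phi-\phi$ is a sum of unit flows on simple cycles, each agreeing in sign with $\hat\phi-\phi$ on its arcs. One such cycle $\mathcal C$ changes $f$. Both $\phi+\mathcal C$ and $\hat\phi-\mathcal C$ are feasible, and convexity gives

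$$F(\phi+\mathcal C)-F(\phi)\le F(\hat\phi)-F(\hat\phi-\mathcal C)\le0.$$

Call a simple cycle *bad* if it is feasible at $\phi$, changes $f$, and does not increase $F$. It remains to show that w.h.p. no cycle is bad.

**Step 2: one cycle.** Give weight $2$ to an arc $f_{k\ell}$ with $\ell$ young. Give weight $1$ to an arc $f_{k\ell}$ with $\ell$ old and to an arc $t_\ell$. Give weight $0$ to the other arcs. Let $m$ be the weight of $\mathcal C$, and let $\pi$ be the change in the nonquadratic terms of (8). By (11), on $\mathcal F$,

$$F(\phi+\mathcal C)-F(\phi)=\frac{mc}2+\pi-\zeta+o(m),\qquad \zeta=\frac{aT\langle B,X\rangle}{\log N}.$$

Here $B$ is a deterministic matrix with $m$ nonzero entries, all $\pm1$, and at most four in any row. The term $o(m)$ is at most $\varepsilon_Nm$ in size, with $\varepsilon_N\to0$ independent of $\mathcal C$.

For fixed $\beta>0$, successive conditioning on the past gives

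$$\mathbb E\exp\Big(\beta aT\langle B,X\rangle-\tfrac12\beta^2a^2T\operatorname{tr}(B\widehat R_0B^\top)\Big)=1.$$

On $\mathcal F$, the trace is at most $m(r+o(1))$. Therefore

$$\mathbb E\big[N^{\beta\zeta}\,\mathbb I(\mathcal F)\big]\le N^{\beta^2mc/2+o(m)}, \tag{16}$$

and so

$$\mathbb P[\mathcal C\text{ is bad},\ \mathcal F]\le N^{-\beta(1-\beta)mc/2-\beta\pi+o(m)}. \tag{17}$$

**Step 3: summing over cycles.** We have $c>8/3$ and $c>2+2\gamma$. For $\gamma\le1/3$ the second inequality follows from the first. For $\gamma\ge1/3$ it follows from $c>(1+\sqrt{2\gamma})^2$.

Take $\beta=1/2$. Apart from the $o(m)$ term, (17) becomes $N^{-mc/8-\pi/2}$, which factors over the parts of a cycle.

A *link* leads from one source copy to another by adding an edge $(k,\ell)$ and removing a true edge $(k',\ell)$. It has weight $4$, and there are at most $\eta N$ choices for it given $k$. Its total contribution is at most $N^{1-c/2+o(1)}$. Cycles avoiding $\mathsf o$ consist only of links and are determined by their ordered removed edges. They contribute a geometric series that tends to zero.

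Every other cycle that changes $f$ consists of a first part from $\mathsf o$ to a source copy, then $p\ge0$ links, then a last part back to $\mathsf o$. By Lemma 1, the true point has at most $N^{\gamma+o(1)}$ nodes with $\sigma_k>0$ or $u_\ell>0$, and at most $\log^3N$ nodes with $u_\ell<0$. At most $N^{1/2+o(1)}$ edges have an old endpoint.

The table lists all first and last parts, classified by their arc at the root. Counts are upper bounds up to factors $N^{o(1)}$, and last parts are counted for a given source.

| Root arc | $m$ | First part: count; $\pi$ | Last part: count; $\pi$ | Contribution of either |
|---|---|---|---|---|
| $\sigma_k$ | 0 | $N^\gamma$; $\gamma$ | $1$; $-\gamma$ | $N^{\gamma/2}$ |
| $f_{k\ell}$, $\ell$ old | 1 | $N^{1/2}$; $1/2$ | $1$; $-1/2$ | $N^{1/4-c/8}$ |
| $t_\ell$ | 3 | $N$; $0$ | $N$; $0$ | $N^{1-3c/8}$ |
| $u_\ell$, staying $\ge0$ | 2 | $N$; $1-\gamma$ | $N^\gamma$; $\gamma-1$ | $N^{(1+\gamma)/2-c/4}$ |
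| $u_\ell$, staying $\le0$ | 2 | see below | see below | $N^{1/2-c/4}$ |

In the last row, the sum of $N^{-\pi/2}$ over first parts is at most $\sum_{\ell:u_\ell<0}d_\ell\sqrt\ell=\widetilde O(\sqrt N)$. Over last parts it is at most $\sum_\ell\ell^{-1/2}\le2\sqrt N$.

Every row except the first has a negative exponent. Hence cycles with $p\ge1$ contribute at most $N^{\gamma+1-c/2+o(1)}\to0$. Cycles with $p=0$ and no $\sigma$-arc also contribute $o(1)$.

**Step 4: the critical cycles.** The remaining cycles have $p=0$ and exactly one $\sigma$-arc, and they add or remove a single edge. If the other part lies in the last row of the table, the total is $N^{(1+\gamma)/2-c/4+o(1)}\to0$.

In each of the three middle rows, there are at most $N^{n+o(1)}$ removals, each with $\pi=n-n'$, and at most $N^{n'+o(1)}$ additions, each with $\pi=n'-n$. The parameters are, respectively,

$$(m,n,n')=(1,\tfrac12,\gamma),\qquad(3,1,1+\gamma),\qquad(2,1,2\gamma).$$

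By (17), the removals contribute $N$ to the power

$$\beta(1-\beta)\Big(\frac n\beta+\frac{n'}{1-\beta}-\frac{mc}2\Big)+o(1).$$

For additions, exchange $n$ and $n'$. Since

$$\inf_{0<\beta<1}\Big(\frac n\beta+\frac{n'}{1-\beta}\Big)=\big(\sqrt n+\sqrt{n'}\big)^2,$$

each exponent can be made negative when $mc/2>(\sqrt n+\sqrt{n'})^2$. For the three triples, these conditions together say exactly that $c>c_\star(\gamma)$. □

### 3.2. Converse

For each typical pair, fix a matching as in Lemma 1(d). We consider three ways of redirecting its edges, which we call *moves*:

$$\begin{aligned}
\text{type 0:}\quad&k\to\ell&&\text{becomes}&&k\to\ell';\\
\text{type 1:}\quad&k\to\ell,\ k'\to j&&\text{become}&&k\to j,\ k'\to\ell';\\
\text{type 2:}\quad&k\to\ell,\ k'\to j,\ j'\to\ell'&&\text{become}&&k\to j,\ k'\to\ell',\ j'\to\ell.
\end{aligned}$$

The nodes $j,j'$ are latent and the others are probed. In types 0 and 1, $\ell'$ is the target of a further matching edge. In type 0 we set $k'=k$.

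All targets are older than all sources, so a move produces a valid history $h'$. The matching is induced and its edges are unrepeated, so the simple graph changes exactly as displayed. The nodes involved have degree $O(\log^2N)$, so $d_{\max}$ and $a$ are unchanged. By (4),

$$\mathbb P[h']\ge\mathbb P[h]/(2\log^2N). \tag{18}$$

Write the new combination matrix as $A'=A+a\Delta$. Within $\mathcal S$, every move has $\Delta_{k\ell}=-1$ and $\Delta_{k'\ell'}=1$, together with the symmetric entries. Types 0 and 1 also have $\Delta_{\ell\ell}=1$ and $\Delta_{\ell'\ell'}=-1$. Type 2 preserves all degrees.

Let $\mathsf x_k\in\mathbb R^T$ be the input sequence of node $k$. Let $H$ be the $T\times T$ matrix with zero diagonal and off-diagonal entries $\rho^{|i-i'|-1}$. Then $\|H\|=O(1)$ and $\|H\|_F^2=2rT+O(1)$. Put

$$w_{k\ell}=\frac{a\,\mathsf x_k^\top H\mathsf x_\ell}{\log N},\qquad w_\ell=\frac{a\,\mathsf x_\ell^\top H\mathsf x_\ell}{2\log N}.$$

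Denote by $p_h(Y)$ the density of the probed outputs $Y$ under history $h$.

**Lemma 3.** *Under $h$, w.h.p. and uniformly over all moves,*

$$\frac{\log[p_{h'}(Y)/p_h(Y)]}{\log N}=w_{k'\ell'}-w_{k\ell}+o(1)+\begin{cases}w_\ell-w_{\ell'}-3c,&\text{types 0 and 1},\\-2c,&\text{type 2}.\end{cases} \tag{19}$$

*Proof.* Stack the signals node by node, and let $J$ be the $T\times T$ delay matrix. Then $x=\Phi y$ with $\Phi=I-A\otimes J$. The precision matrix of $y$ is

$$\Omega=\Phi^\top\Phi=I-A\otimes(J+J^\top)+A^2\otimes J^\top J,$$

with eigenvalues in $[(1-\rho)^2,(1+\rho)^2]$. The precision matrix of $Y$ is the Schur complement

$$Q=\Omega_{\mathcal S}-\Omega_{\mathcal S\mathcal S^c}\,\Omega_{\mathcal S^c}^{-1}\,\Omega_{\mathcal S^c\mathcal S}. \tag{20}$$

Primes will refer to $h'$. We write $\approx$ for equality up to a matrix of Frobenius norm $\widetilde O(N^{-1/4})$.

We have $A'^2-A^2=2\rho a\Delta-a^2(L\Delta+\Delta L-\Delta^2)$ and $\|L\Delta\|_F=\widetilde O(1)$. Hence

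$$\Omega'-\Omega\approx-a\Delta\otimes W,\qquad W=J+J^\top-2\rho J^\top J.$$

In particular, $\|\Omega'-\Omega\|_F=\widetilde O(1)$.

By (6), both $A$ and $A'$ are within $O(N^{-1/4})$ of diagonal matrices in operator norm. So $\Omega_{\mathcal S\mathcal S^c}$ and $\Omega'_{\mathcal S\mathcal S^c}$ have norm $O(N^{-1/4})$. Change the three factors of the last term in (20) one at a time. Each resulting term contains a difference of Frobenius norm $\widetilde O(1)$ and at least one of these small blocks. Thus

$$Q'-Q\approx-a\Delta_{\mathcal S}\otimes W.$$

Write $Y=\Psi x$, where $\Psi$ consists of the probed rows of $\Phi^{-1}$. With $Z=(I-\rho J)^{-1}$,

$$\Phi^{-1}-I\otimes Z=-a(L\otimes ZJ)\Phi^{-1}.$$

Restricted to the block rows of the nodes in the move, this matrix has norm $\widetilde O(a)$. Also, $Z^\top WZ=JZ+(JZ)^\top=H$. Padding $\Delta_{\mathcal S}$ with zeros, we obtain

$$M:=\Psi^\top(Q'-Q)\Psi\approx-a\Delta_{\mathcal S}\otimes H. \tag{21}$$

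In particular, $\|M\|=o(1)$ and $\|M\|_F^2=(2c+o(1))\|\Delta_{\mathcal S}\|_F^2\log N$.

Since $\Psi\Psi^\top=Q^{-1}$, the log-likelihood ratio equals

$$-\tfrac12x^\top Mx+\tfrac12\log\det(I+M)=-\tfrac12(x^\top Mx-\operatorname{tr}M)-\big(\tfrac14+o(1)\big)\|M\|_F^2.$$

There are $O(N^3)$ moves. By (10) with $\theta=4\log N$, w.h.p. the error in (21) changes the centered quadratic form by $o(1)$ for all of them. Finally, $\operatorname{tr}H=0$, and $\|\Delta_{\mathcal S}\|_F^2$ is $6$ for types 0 and 1 and $4$ for type 2. This gives (19). □

**Lemma 4.** *If $0<c<c_\star(\gamma)$, then w.h.p. some move satisfies $p_{h'}(Y)\ge Kp_h(Y)$.*

*Proof.* We need two facts about the variables in (19).

*Diagonal terms.* The $w_\ell$ are i.i.d. For each fixed real $\beta$,

$$\log\mathbb E N^{\beta w_\ell}=-\tfrac12\log\det(I-\beta aH)=\big(\beta^2c/2+o(1)\big)\log N.$$

The limit is finite and differentiable in $\beta$. The Gärtner-Ellis theorem [16] therefore gives, for either sign and each $\kappa>0$,

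$$\mathbb P\big[\pm w_\ell\ge\sqrt{2c\kappa}\big]=N^{-\kappa+o(1)}. \tag{22}$$

So, for $\kappa<1$, w.h.p. at least $N^{1-\kappa-o(1)}$ of any given $N^{1-o(1)}$ targets satisfy this inequality.

*Off-diagonal terms.* Condition on the inputs of all targets in the matching. The variables $w_{k\ell}$, for sources $k$ and targets $\ell$, are then centered and jointly Gaussian, and they are independent for different $k$. By (10), w.h.p.

$$\mathsf x_\ell^\top H^2\mathsf x_{\ell'}=\|H\|_F^2\,\mathbb I(\ell=\ell')+O(\sqrt{T\log N})$$

uniformly. Their covariance matrix is thus $(2c/\log N)(I+E)$, where the entries of $E$ are uniformly $o(1)$. For any family of at least $N^{n-o(1)}$ pairs determined by the conditioning, with $n>0$, it follows that w.h.p.

$$\max(\pm w_{k\ell})\ge2\sqrt{cn}-o(1). \tag{23}$$

Indeed, the increments have variance at least $(4c-o(1))/\log N$. The Sudakov-Fernique inequality [17] bounds the expected maximum below by that of independent Gaussians of variance $(2c-o(1))/\log N$. Gaussian concentration bounds the variance of the maximum by $O(1/\log N)$.

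We now treat the two terms of (3).

*Case 1: $\gamma>0$ and $c<(1+\sqrt{2\gamma})^2$.* Use type 2. There are $N^{1-o(1)}$ choices of $(k,\ell)$ and at least $N^{2\gamma-o(1)}$ choices of $(k',\ell')$. By (23), some move makes (19) at least

$$2\sqrt c\,\big(1+\sqrt{2\gamma}\big)-2c-o(1).$$

*Case 2: $\gamma>0$ and $c<\frac23(1+\sqrt{1+\gamma})^2$.* Use type 1. Put $\mu=\sqrt{2c/3}$ and $\mu'=\mu\sqrt{1+\gamma}$, and split the fully probed matching edges into two halves.

By (22), at least $N^{2/3-o(1)}$ edges $(k,\ell)$ of the first half have $w_\ell\ge\mu$. By (23), one of them has $-w_{k\ell}\ge2\mu-o(1)$.

Similarly, at least $N^{(2-\gamma)/3-o(1)}$ targets $\ell'$ of the second half have $-w_{\ell'}\ge\mu'$. Pairing them with the available sources $k'$ gives at least $N^{2(1+\gamma)/3-o(1)}$ pairs. One of these has $w_{k'\ell'}\ge2\mu'-o(1)$. The resulting move makes (19) at least

$$3\mu+3\mu'-3c-o(1)=\sqrt{6c}\,\big(1+\sqrt{1+\gamma}\big)-3c-o(1). \tag{24}$$

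*Case 3: $\gamma=0$ and $c<8/3$.* Use type 0. Choose $(k,\ell)$ and the set of targets $\ell'$ as in Case 2. Condition further on the values of $w$ on all edges of the first half. These values determine $k$, and w.h.p. they are uniformly $O(1)$.

Different sources are independent, so only the value $w_{k\ell}$ affects the variables $w_{k\ell'}$. Their correlations with it are $o(1)$. They therefore remain Gaussian, with means $o(1)$ and a covariance matrix of the same form as before. Hence (23) applies to them with $n=2/3$, and (24) holds with $\gamma=0$.

In each case the lower bound has a positive limit. Since $K=N^{o(1)}$, the lemma follows. □

*Proof of Theorem 1(ii).* A more likely history does not by itself defeat an estimator, because many histories share the same probed subgraph. We handle this by counting preimages.

Condition on $\mathcal S$ and on any randomness used by the estimator, which then becomes a function $g(Y)$. Let $\mathcal E$ be the set of pairs $(h,Y)$ such that $(h,\mathcal S)$ is typical, $c_N$ lies in the chosen interval, and a move as in Lemma 4 exists. For each such pair, select one such move by a fixed rule.

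Fix $Y$, and consider the histories $h$ with $(h,Y)\in\mathcal E$ and $G_{\mathcal S}(h)=g(Y)$. At most $6\eta\log^2N$ of them are sent to any given $h'$. To see this, compare $g(Y)$ with $G_{\mathcal S}(h')$, which identifies $(k,\ell)$ and $(k',\ell')$. The move can then be undone once we specify:

- its type, in at most $3$ ways;
- the redirected step of $k$, in at most $\eta$ ways;
- for type 2, the redirected step that now points to $\ell$, in at most $2\log^2N$ ways.

Using (18), we conclude that

$$\begin{aligned}\mathbb P\big[g(Y)=G_{\mathcal S},\ \mathcal E\mid\mathcal S\big]&=\int\sum_{\substack{h:\,(h,Y)\in\mathcal E\\G_{\mathcal S}(h)=g(Y)}}\mathbb P[h]\,p_h(Y)\,dY\\&\le\frac{12\eta\log^4N}{K}\int\sum_{h'}\mathbb P[h']\,p_{h'}(Y)\,dY=\frac{12\eta\log^4N}{K}\to0.\end{aligned}$$

By Lemmas 1 and 4, the probability that $c_N$ lies in the interval while $\mathcal E$ fails also tends to zero. □

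### 3.3. Probability of Recovery

*Proof of Corollary 1.* The first claim follows from Theorem 1, since $\Gamma$ has at most countably many atoms. Next, $P_N^\star$ is nondecreasing in $T$ and $\Gamma>0$. So $T/(N\log N)\to\infty$ implies $P_N^\star\to1$.

For the reverse implication, it suffices to show that $\delta$ has unbounded support, because then $\mathbb P[c_\infty<c_\star(\gamma)]>0$ for every finite $\tau$. Fix $n$, and condition on the event that all steps of the first $n$ nodes choose node 1. This event has positive probability. The recursion behind (7) gives, for $N\ge n$,

$$\mathbb ED_1(N)\ge\eta n\prod_{j=\eta n+1}^{\eta N}\frac{2j}{2j-1}\ge\sqrt{nN/2},\qquad\mathbb ED_1(N)^2=O(nN).$$

By the Paley-Zygmund inequality, $D_1(N)\ge\sqrt{nN}/3$ with probability bounded away from zero as $N\to\infty$. With Lemma 1(b), this gives $\mathbb P[\delta\ge\sqrt n/3]>0$ for every $n$. □

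## 4. ILLUSTRATIVE EXAMPLES

The two terms of (3) cross once, at $\gamma_0\approx0.272$. Below $\gamma_0$, the threshold is set by moves that change two degrees. Above $\gamma_0$, there are enough latent nodes for the degree-preserving moves to dominate.

| Number of latent nodes | $c_\star$ | Ratio to full observability |
|---|---|---|
| none, or $N^{o(1)}$ | $8/3$ | 1 |
| $N^{0.1}$ | 2.80 | 1.05 |
| $N^{\gamma_0}$ | 3.02 | 1.13 |
| $N^{1/2}$ | 4 | 1.50 |
| $N^{3/4}$ | 4.95 | 1.86 |
| $(1-\xi)N$, any $\xi\in(0,1)$ | $3+2\sqrt2$ | 2.19 |

Take the values $\rho=0.5$ and $\lambda=0.75$ used in [1]. The threshold is then asymptotically about $14.2\,d_{\max}^2\log N$ samples under full observability. It is about $31.1\,d_{\max}^2\log N$ for the probed fraction $\xi=0.15$ used there, and the same for $\xi=0.99$.

When $\gamma=1$, the flow step can be replaced by the rule $z_{k\ell}>2-\sqrt2$ without changing the threshold. Indeed, by (11) and (16), $z_{k\ell}$ deviates from $g_{k\ell}$ by at least $\theta$ on $\mathcal F$ with probability at most $N^{-mc\theta^2/2+o(1)}$. Here $m=2$ for young pairs and $m=1$ for pairs with one old node. Each class has at most $N^{m+o(1)}$ nonedges and $N^{m/2+o(1)}$ edges. A union bound with $\theta=2-\sqrt2$ for nonedges and $\theta=\sqrt2-1$ for edges succeeds whenever $c>3+2\sqrt2$. Thus, once a fixed fraction of the nodes is latent, the two checks in (9) give no first-order gain.

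## 5. CONCLUSION

For Gaussian diffusions with Laplacian weights, known arrival times and randomly placed latent nodes, we found the sharp sample threshold for recovering the probed part of a BR graph. The threshold is random through $\Gamma$, is attained in polynomial time, and depends on the latent set only through the exponent $\gamma$. The sufficient condition $T/(N\log N)\to\infty$ cannot be weakened by any estimator. The results do not cover non-Gaussian inputs, or probed sets chosen according to node age.

## 6. REFERENCES

[1] M. Cirillo, V. Matta, and A. H. Sayed, "Learning Bollobás-Riordan graphs under partial observability," in *Proc. IEEE ICASSP*, 2021.

[2] M. Cirillo, V. Matta, and A. H. Sayed, "Estimating the topology of preferential attachment graphs under partial observability," *IEEE Trans. Inf. Theory*, vol. 69, no. 2, 2023.

[3] V. Matta, A. Santos, and A. H. Sayed, "Graph learning over partially observed diffusion networks: Role of degree concentration," arXiv:1904.02963.

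[4] J. Bento, M. Ibrahimi, and A. Montanari, "Information theoretic limits on learning stochastic differential equations," in *Proc. IEEE ISIT*, 2011.

[5] G. Dalle and Y. De Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327.

[6] Y. Chen, Z. Wang, and X. Shen, "An unbiased symmetric matrix estimator for topology inference under partial observability," arXiv:2203.15500.

[7] C. Butucea, M. Ndaoud, N. A. Stepanova, and A. B. Tsybakov, "Variable selection with Hamming loss," *Ann. Statist.*, vol. 46, no. 5, 2018.

[8] V. Bagaria, J. Ding, D. Tse, Y. Wu, and J. Xu, "Hidden Hamiltonian cycle recovery via linear programming," *Oper. Res.*, vol. 68, no. 1, 2020.

[9] J. Ding, Y. Wu, J. Xu, and D. Yang, "The planted matching problem: Sharp threshold and infinite-order phase transition," arXiv:2103.09383.

[10] O. E. Dai, D. Cullina, and N. Kiyavash, "Gaussian database alignment and Gaussian planted matching," arXiv:2307.02459.

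[11] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge University Press, 1999.

[12] B. Bollobás, O. Riordan, J. Spencer, and G. Tusnády, "The degree sequence of a scale-free random graph process," *Random Structures & Algorithms*, vol. 18, no. 3, 2001.

[13] R. van der Hofstad, *Random Graphs and Complex Networks*, vol. 1, Cambridge University Press, 2017.

[14] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[15] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*, Prentice Hall, 1993.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
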